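\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ppt}{\mathrm{PPT}}
\newcommand{\tw}{\leftrightarrow}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\EN}{\widetilde{E}_N}

\title{Complementarity does not bound secret key under two-way communication}
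\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private capacity of a quantum channel is at most its quantum capacity plus the quantum capacity of its complementary channel. Hirche and Leditzky, who proved this, asked whether such bounds survive two-way communication or assistance by PPT operations. The two-way version is known to hold when its right-hand side is zero. We show that it has no dimension-independent quantitative form. For every $\epsilon>0$ we construct a finite-dimensional channel, equal to its own complement, with PPT-assisted quantum capacity at most $\epsilon$ and two-way secret-key capacity at least $1/\epsilon$. Its Choi state gives the same separation for distillation: Alice can extract almost no entanglement with Bob or with the environment, yet two public messages give her a large secret key with Bob. The proof limits entanglement distillation by means of Markov's inequality for polynomials. A second construction shows that the two-way bound also fails, by a factor approaching $4/3$, if distillable entanglement is replaced by logarithmic negativity.
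\end{abstract}

\section{Overview and main results}

A quantum channel that transmits qubits can also transmit secret bits, but the converse is false. The private capacity $P(\cN)$ can be much larger than the quantum capacity $Q(\cN)$, and secret key can be extracted from states with no distillable entanglement~\cite{HHHO,LLSS}. One would like to know what makes this surplus of privacy possible.

Without feedback, complementarity provides an answer. Let $\cN^c$ be the channel from the sender to the environment. Smith~\cite{Smith} showed that $P(\cN)=Q(\cN)$ for degradable channels, and Watanabe~\cite{Watanabe} showed that $Q(\cN^c)=0$ suffices. Hirche and Leditzky~\cite{HL} proved the general bounds
\begin{equation}\label{eq:HL}
P(\cN)\le Q(\cN)+Q(\cN^c),\qquad K_\to(\rho)\le D_\to(\rho)+D_\to(\rho^c).
\end{equation}
Here $K_\to$ and $D_\to$ are the one-way distillable key and entanglement. The complementary state of $\rho=\rho_{AB}$ is the marginal $\rho^c=\rho_{AE}$ of a purification. Thus every secret bit is accounted for by an ebit that Alice could have shared with Bob or with the environment.

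The first open problem in~\cite{HL} asks for similar bounds under two-way local operations and classical communication (LOCC), or under PPT operations, for both states and channels. The direct analogues of \eqref{eq:HL} are
\begin{equation}\label{eq:twoway}
P_\tw(\cN)\overset{?}{\le} Q_\tw(\cN)+Q_\tw(\cN^c),\qquad
K_\tw(\rho)\overset{?}{\le} D_\tw(\rho)+D_\tw(\rho^c).
\end{equation}
There is evidence in their favor. M\"uller-Hermes and Singh~\cite{MHS} proved that a channel is entanglement breaking if both it and its complement are PPT. Singh and Datta~\cite{SD} proved that $D_\tw(\rho)=D_\tw(\rho^c)=0$ forces $\rho$ to be separable. So \eqref{eq:twoway} is true whenever its right-hand side vanishes. By \eqref{eq:HL}, it also holds for any key obtained with forward communication alone. The other questions in the outlook of~\cite{HL}, on channels with zero private capacity, were answered in~\cite{MHS,ZW1,ZW2}. To our knowledge \eqref{eq:twoway} has remained open.

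We show that it fails by an arbitrarily large factor. Let $Q_\ppt\ge Q_\tw$ and $D_\ppt\ge D_\tw$ be the PPT-assisted quantities. Our main result, Theorem~\ref{thm:main}, gives for every $\epsilon>0$ a finite-dimensional channel $\cS$ with
\begin{equation}\label{eq:main}
\cS^c=\cS,\qquad Q_\ppt(\cS)\le\epsilon,\qquad P_\tw(\cS)\ge 1/\epsilon .
\end{equation}
Its Choi state satisfies the corresponding bounds for distillation. Hence there is no dimension-independent bound
\[
P_\tw(\cN)\le f\big(Q_\ppt(\cN),Q_\ppt(\cN^c)\big)
\]
with $f$ bounded near the origin. The same goes for LOCC assistance and for states. By~\cite{SD}, the upper bound $\epsilon$ in \eqref{eq:main} cannot be replaced by zero. Since $\cS$ is degradable, Smith's equality of private and quantum capacity has no two-way counterpart either.

We deduce \eqref{eq:main} from Theorem~\ref{thm:family}, which gives explicit channels $\cN_k$ with $O(k^4)$ input qubits and a much larger output, such that
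\begin{equation}
P_\tw(\cN_k)\ge k-3,\qquad Q_\ppt(\cN_k)=O(k^{-3}),\qquad Q_\ppt(\cN_k^c)=O(\log k).
\end{equation}
By \eqref{eq:HL}, $P(\cN_k)=O(\log k)$. The key protocol uses one message from Bob, of $O(\log k)$ bits per channel use, followed by one message from Alice.

The construction is guided by \eqref{eq:HL}. Once Bob has spoken the protocol is one-way, so Alice and the environment could then distill about $k$ ebits. Bob's short message must therefore unlock almost all of their entanglement. The closest earlier work is that of Liu, Yu and Qiao~\cite{LYQ}, who showed that one classical bit can lock a constant fraction of $D_\tw$ and $D_\ppt$. We use their idea of cancelling a partial transpose against an auxiliary operator, and their truncation argument for passing to many copies. Our task is to lock all but a vanishing fraction, while keeping Alice's state with the holder of the purification nearly PPT. For this we use an argument modelled on the lower bound for the approximate degree of the OR function~\cite{NS}.

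One might hope to repair \eqref{eq:twoway} with a larger, computable quantity such as the logarithmic negativity $E_N$. Theorem~\ref{thm:neg} gives states with arbitrarily large $k$ and
\begin{equation}
K_\tw(\rho)\ge k,\qquad E_N(\rho)\le\big(\tfrac34+o(1)\big)k,\qquad E_N(\rho^c)=o(1).
\end{equation}
So the inequality is false for $E_N$ as well, and therefore for the Rains bound~\cite{Rains}.

Section~\ref{sec:tools} collects the tools. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:neg} treats the negativity. Open problems are discussed in Section~\ref{sec:outlook}.

\section{Two-way capacities and the partial transpose}\label{sec:tools}

\subsection{Definitions and notation}

All systems are finite-dimensional, logarithms are to base two, and $h$ is the binary entropy. An isometry $V\colon A\to BE$ defines the channels $\cN=\tr_E V(\cdot)V^\dagger$ and $\cN^c=\tr_B V(\cdot)V^\dagger$. We write $\Phi_M$ for the maximally entangled state of Schmidt rank $M$. The Choi state of $\cN$ is $\rho=(\mathrm{id}\otimes\cN)(\Phi_{|A|})$, and $\rho^c$ is then the Choi state of $\cN^c$.

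The partial transpose on Alice's system is denoted by $\Gamma$, and $E_N(\rho)=\log\|\rho^\Gamma\|_1$. A PPT operation is a bipartite channel $\Lambda$ for which $\Gamma\circ\Lambda\circ\Gamma$ is also a channel~\cite{Rains}. Every LOCC operation is a PPT operation.

The optimal rates of distilling ebits with vanishing error by LOCC and by PPT operations are $D_\tw(\rho)$ and $D_\ppt(\rho)$. The optimal rate of secret key under LOCC is $K_\tw(\rho)$. The eavesdropper Eve holds a purification and all messages, and the error is measured in trace distance. The channel capacities $Q_\tw$, $Q_\ppt$ and $P_\tw$ are defined likewise, with the free operations allowed before, between and after the channel uses. Clearly $P_\tw(\cN)\ge K_\tw(\rho)$ for the Choi state $\rho$.

We need two standard facts. First, suppose that a local protocol on one copy of $\rho$ produces a public message $T$, a classical variable $X$ for Alice, and a system $B$ for Bob. The theorem of Devetak and Winter~\cite{DW} gives
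\begin{equation}\label{eq:DW}
K_\tw(\rho)\ge I(X:B|T)-I(X:E|T),
\end{equation}
using one further message from Alice.

Second, call $\cN$ \emph{covariant} if its input basis is labelled by a finite abelian group and, for every translation or diagonal unitary $U$, there is a unitary $U'$ with $\cN(U\cdot U^\dagger)=U'\cN(\cdot)U'^\dagger$. Such a channel can be simulated by teleportation through its Choi state $\rho$~\cite{BDSW,PLOB}. An adaptive protocol with $n$ uses is then a single PPT operation on $\rho^{\otimes n}$, so
\begin{equation}\label{eq:tele}
Q_\ppt(\cN)\le D_\ppt(\rho).
\end{equation}

\subsection{Bounds on PPT-assisted distillation}

\begin{definition}
Let $\EN(\rho)$ be the infimum of $\limsup_{n}\frac1n\log\|X_n^\Gamma\|_1$ over all sequences of operators $X_n$ with $\|X_n-\rho^{\otimes n}\|_1\to0$.
\end{definition}

It is important that the $X_n$ need not be positive.

\begin{lemma}\label{lem:basic}
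We have $D_\ppt(\rho)\le\EN(\rho)\le E_N(\rho)$, and $\EN$ is convex.
\end{lemma}
\begin{proof}
The second inequality follows by taking $X_n=\rho^{\otimes n}$. Channels contract the trace norm and $\|\Phi_M^\Gamma\|_\infty=1/M$. Hence every PPT operation $\Lambda$ satisfies
\[
\tr[\Phi_M\Lambda(\rho^{\otimes n})]
\le\|\rho^{\otimes n}-X_n\|_1+\big|\tr[\Phi_M^\Gamma\,\Lambda(X_n)^\Gamma]\big|
\le\|\rho^{\otimes n}-X_n\|_1+\|X_n^\Gamma\|_1/M .
\]
This proves the first inequality.

For a finite mixture $\rho=\sum_ip_i\rho_i$ with $p_i>0$, expand $\rho^{\otimes n}$ as a mixture of tensor products. Discard the terms in which some frequency differs from $p_i$ by more than $n^{-1/3}$. Their total weight tends to zero. In each remaining term, replace the copies of $\rho_i$ by the corresponding member of a nearly optimal sequence for $\EN(\rho_i)$. The error tends to zero uniformly over these terms, and the triangle inequality gives $\EN(\rho)\le\sum_ip_i\EN(\rho_i)$.
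\end{proof}

The next lemma is a general form of the truncation argument in~\cite{LYQ}.

\begin{lemma}\label{lem:smooth}
Let $\rho$ be a state and $Y$ an operator. Suppose that $0<\delta\le\frac12$, $1\le a\le b$ and
\[
\|Y\|_1\le\delta,\qquad\|(\rho-Y)^\Gamma\|_1\le a,\qquad\|\rho^\Gamma\|_1\le b .
\]
Then $\EN(\rho)\le\log a+2\delta\log(2b/\delta)+h(\delta)$.
\end{lemma}
\begin{proof}
Put $Y'=-Y/\delta$ and $c=2b/\delta$, so that $\|Y'\|_1\le1$ and $\|Y'^\Gamma\|_1\le c$. Introduce an auxiliary qubit and the operator
\[
W=\kb00\otimes\rho+\kb11\otimes Y' .
\]
With $\theta=\delta/(1+\delta)$, define the orthonormal basis
\[
\ket{e_0}=\sqrt{1-\theta}\,\ket0+\sqrt\theta\,\ket1,\qquad
\ket{e_1}=\sqrt\theta\,\ket0-\sqrt{1-\theta}\,\ket1,
\]
and let $W_{ij}=\langle e_i|W|e_j\rangle$. Then $W_{00}=(1-\theta)(\rho-Y)$, so $\|W_{00}^\Gamma\|_1\le a$. The other three blocks satisfy $\|W_{ij}^\Gamma\|_1\le c$.

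Expand $\ket0^{\otimes n}$ in the product basis $\ket{e_s}$, $s\in\{0,1\}^n$. Keep the strings with at most $\delta n$ ones and normalize, obtaining a real vector $\ket w=\sum_sw_s\ket{e_s}$. Since $\theta<\delta$, the law of large numbers gives $|\langle0^n|w\rangle|^2\to1$.

Set $X_n=\langle w|W^{\otimes n}|w\rangle$. In the basis $\ket0,\ket1$, this is a convex combination of tensor products of $\rho$ and $Y'$, in which $\rho^{\otimes n}$ has weight $|\langle0^n|w\rangle|^2$. Thus $\|X_n-\rho^{\otimes n}\|_1\to0$. In the other basis,
\[
X_n=\sum_{s,s'}w_sw_{s'}\bigotimes_{i=1}^nW_{s_is_i'} .
\]
Each product has at most $2\delta n$ factors other than $W_{00}$, and at most $2^{nh(\delta)}$ coefficients $w_s$ are nonzero. By Cauchy--Schwarz, $\|X_n^\Gamma\|_1\le2^{nh(\delta)}a^nc^{2\delta n}$.
\end{proof}

\subsection{Kernels}

We estimate partial transposes with an operator-valued version of the usual factorization norm for Schur multipliers. A \emph{kernel} on a finite set $\mathcal I$ is a family of operators $\sK(i,j)$, $i,j\in\mathcal I$, on a Hilbert space $\mathcal H$. Define
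\[
\widehat\sK=\frac1{|\mathcal I|}\sum_{i,j}\kb ij\otimes\sK(i,j),\qquad
\sK^T(i,j)=\sK(j,i),\qquad(\dg\sK)(i,j)=\delta_{ij}\sK(i,i),
\]
and $(\sK\odot\sK')(i,j)=\sK(i,j)\otimes\sK'(i,j)$. A single operator is regarded as a constant kernel. Let
\[
\gamma(\sK)=\inf\Big\{\max_i\|u_i\|\,\max_j\|v_j\|\ :\ \sK(i,j)=\tr_{\mathcal H'}\kb{u_i}{v_j}\Big\},
\]
where $u_i,v_j\in\mathcal H\otimes\mathcal H'$ and $\mathcal H'$ is arbitrary.

\begin{lemma}\label{lem:gamma}
The function $\gamma$ is absolutely homogeneous and satisfies the triangle inequality. It does not increase when a kernel is pulled back along a map of index sets. Moreover,
\[
\gamma(\sK\odot\sK')\le\gamma(\sK)\gamma(\sK'),\quad
\gamma(\dg\sK)\le\gamma(\sK),\quad
\|\widehat\sK\|_1\le\gamma(\sK),\quad
\|\widehat\sK^\Gamma\|_1\le\gamma(\sK^T).
\]
\end{lemma}
\begin{proof}
Homogeneity and the statement on pullbacks are immediate. For a sum, rescale each factorization so that its two maxima agree, and take the direct sum of the spaces $\mathcal H'$. For a product, take tensor products of the vectors. For $\dg\sK$, use $u_i\otimes\ket i$ and $v_j\otimes\ket j$. Finally, $\widehat\sK$ is a partial trace of $\kb uv$, where $u=|\mathcal I|^{-1/2}\sum_i\ket i\otimes u_i$ and $v$ is defined likewise, and $\widehat\sK^\Gamma=\widehat{\sK^T}$.
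\end{proof}

We use these rules below without further comment.

\section{Channels with large key and little entanglement}\label{sec:main}

\begin{theorem}\label{thm:family}
For every integer $k\ge4$ there is a channel $\cN_k$ with $O(k^4)$ input qubits such that $\cN_k$ and $\cN_k^c$ are covariant, and the Choi state $\rho_k$ satisfies
\begin{align}
P_\tw(\cN_k)&\ge K_\tw(\rho_k)\ge k-3,\label{eq:key}\\
Q_\ppt(\cN_k)&\le E_N(\rho_k)\le\log(1+72/k^3),\label{eq:bob}\\
Q_\ppt(\cN_k^c)&\le\EN(\rho_k^c)\le9\log k+30.\label{eq:eve}
\end{align}
The key rate is achieved with one message from Bob followed by one message from Alice.
\end{theorem}

The proof occupies Sections~\ref{sec:arrays}--\ref{sec:eve}. Once covariance is established, \eqref{eq:tele} and Lemma~\ref{lem:basic} reduce it to the bounds on the states.

\subsection{Marked arrays}\label{sec:arrays}

Fix $0<r\le\frac12$ and put $q=r/(1+r)$. An \emph{array} with parameter $r$ and index set $\mathcal I$ has one pair of qubits at each site $i\in\mathcal I$. One party, the \emph{owner}, holds all the first qubits, and another party holds all the second qubits. The unmarked state is
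\[
\ket\beta=\big(\sqrt{1-q}\,\ket{00}+\sqrt q\,\ket{11}\big)^{\otimes\mathcal I}.
\]
Both of its marginals equal $\omega=\big((1-q)\kb00+q\kb11\big)^{\otimes\mathcal I}$. The array \emph{marked at $i$} is the vector $\ket{\phi_i}$ obtained by replacing the pair at site $i$ with $\ket{10}$. These vectors are orthonormal.

We identify the Hilbert spaces of the two parties and define
\[
\sF(i,j)=\tr_2\kb{\phi_i}{\phi_j},\qquad
\sH(i,j)=\tr_1\kb{\phi_i}{\phi_j},\qquad
\sD(i,j)=\delta_{ij}\,\omega,\qquad
C(i)=\tr_2\kb{\phi_i}{\beta}.
\]
Thus $\sF$ describes the owner, who sees a filled site, and $\sH$ describes the other party, who sees a hole. The kernels $\sF,\sH,\sD$ all have $\gamma\le1$.

\begin{lemma}\label{lem:array}
We have
\[
\gamma(\sF^T)\le3/r,\qquad\gamma(\sH^T)\le2,\qquad
\gamma(\sH^T-\dg\sH)\le2r,\qquad\gamma\big((\sH-\sD)^T\big)\le4r .
\]
The kernels $(i,j)\mapsto C(j)$ and $(i,j)\mapsto C(i)^\dagger$ have $\gamma\le r^{-1/2}$.
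\end{lemma}
\begin{proof}
For $i\ne j$, omitting the unmarked marginals at the other sites,
\[
\sF(i,j)=(1-q)\,\kb10_i\otimes\kb01_j,\qquad
\sH(i,j)=q\,\kb01_i\otimes\kb10_j .
\]
Since $q/(1-q)=r$, it follows that
\[
\sF^T=\dg\sF+r^{-1}(\sH-\dg\sH),\qquad
\sH^T=\dg\sH+r(\sF-\dg\sF).
\]
This gives the first three bounds. The fourth follows from the third together with $\sD^T=\sD$ and $\dg\sH-\sD=q(\dg\sH-\dg\sF)$.

For the last claim, let $\ket{\phi_j'}$ have $\ket{01}$ at site $j$ in place of $\ket{10}$. At that site, $C(j)$ equals $\sqrt{1-q}\,\kb10$, while $\tr_2\kb\beta{\phi_j'}$ equals $\sqrt q\,\kb10$. Hence $C(j)=r^{-1/2}\tr_2\kb\beta{\phi_j'}$. This identity and its adjoint are the required factorizations.
\end{proof}

\subsection{The channel}

Set
\[
m=2k^3,\qquad N=2^{k+2}m^3 .
\]
The input basis is labelled by $z=(z_1,\dots,z_m)\in\mathbb Z_N^m$, so the input has $m\log N=O(k^4)$ qubits. Write $z_{-t}$ for $z$ with its $t$-th coordinate removed. Bob and Eve share the following $2m+1$ arrays.
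\begin{center}
\begin{tabular}{lllll}
\toprule
Array & Index set & Parameter & Owner & Site addressed by $z$\\
\midrule
$G$ & $\mathbb Z_N^m$ & $r_G=2^{-k}m^{-3}$ & Eve & $z$\\
$S_t$, $1\le t\le m$ & $\mathbb Z_N^{m-1}$ & $r_S=2^{-k}$ & Bob & $z_{-t}$\\
$L_t$, $1\le t\le m$ & $\mathbb Z_N$ & $r_L=1/(8m)$ & Bob & $z_t$\\
\bottomrule
\end{tabular}
\end{center}
Let $\ket{\Psi_{t,z}}$ be the product state in which $G$, $S_t$ and $L_t$ are marked at the sites addressed by $z$, and all other arrays are unmarked. Bob also holds an $m$-dimensional register $T$. The channel $\cN_k$ is defined by
\begin{equation}\label{eq:V}
V\ket z=\frac1{\sqrt m}\sum_{t=1}^m\ket t_T\ket{\Psi_{t,z}} .
\end{equation}
This is an isometry, because different marks on $G$ are orthogonal.

A translation of $z$ amounts to a permutation of the sites of each array, carried out by both Bob and Eve. For a diagonal unitary $\ket z\mapsto u(z)\ket z$, let Eve apply $\kb00+u(y)\kb11$ at every site $y$ of $G$, and let Bob apply its complex conjugate. This fixes the unmarked pairs and multiplies $V\ket z$ by $u(z)$. In both cases the output unitary is a product across $B$ and $E$. Therefore $\cN_k$ and $\cN_k^c$ are covariant.

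From now on, every kernel of an array is pulled back to $\mathbb Z_N^m$ using the last column of the table. For example, $\sH_{S_t}(z,z')$ means $\sH(z_{-t},z'_{-t})$ on the array $S_t$.

\subsection{Bound on the secret key}

Alice measures her share of the Choi state in the computational basis and obtains a uniform $z$. Bob measures $T$ and announces the result $t$. Alice sets $X=z_{-t}$ and keeps $z_t$ to herself. We estimate both terms of \eqref{eq:DW} for fixed $t$.

If Bob measures $S_t$, he finds a set of filled sites that contains $X$. Its expected size is at most $1+q_SN^{m-1}$. By concavity of the logarithm,
\[
I(X:B|T=t)\ge\log N^{m-1}-\log(1+q_SN^{m-1})=-\log(N^{1-m}+q_S)\ge k-1 .
\]

Given $t$ and $z$, Eve's state is diagonal. Denote her bits in $G$, $S_t$ and $L_t$ by $g_y$, $s_x$ and $l_j$, and write $(x,j)$ for the label with $z_{-t}=x$ and $z_t=j$. Relative to the distribution in which all arrays are unmarked, her distribution given $X=x$ has density
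\[
f_x=\frac{1-s_x}{1-q_S}\cdot\frac1N\sum_{j\in\mathbb Z_N}\frac{g_{(x,j)}(1-l_j)}{q_G(1-q_L)} .
\]
Under the unmarked distribution, the first factor and the $N$ summands are independent and have mean one. As $Nq_G(1-q_L)=4/((1+r_G)(1+r_L))\ge1$,
\[
\mathbb E f_x^2\le\frac1{1-q_S}\Big(1+\frac1{Nq_G(1-q_L)}\Big)\le4 .
\]
The mutual information is at most the average relative entropy to any fixed distribution. Together with Jensen's inequality this gives
\[
I(X:E|T=t)\le\max_x\mathbb E[f_x\log f_x]\le\max_x\log\mathbb Ef_x^2\le2 .
\]
Now \eqref{eq:DW} proves \eqref{eq:key}.

\subsection{Bound on the quantum capacity of the channel}

The Choi state is the operator associated with the kernel $\sH_G\odot\sR$, where
\[
\sR=\frac1m\sum_{t,t'}\kb t{t'}\odot\sR_{tt'}
\]
describes $T$ and Bob's shares of the arrays other than $G$. We omit the factors $\omega$ of unmarked arrays, which have $\gamma\le1$. Then $\sR_{tt}=\sF_{S_t}\odot\sF_{L_t}$, and for $t\ne t'$,
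\[
\sR_{tt'}(z,z')=C_{S_t}(z_{-t})\otimes C_{L_t}(z_t)\otimes C_{S_{t'}}(z'_{-t'})^\dagger\otimes C_{L_{t'}}(z'_{t'})^\dagger .
\]
In both cases Lemma~\ref{lem:array} gives $\gamma(\sR_{tt'}^T)\le9/(r_Sr_L)$. Hence $\gamma(\sR^T)\le9m/(r_Sr_L)$. Now write
\[
(\sH_G\odot\sR)^T=(\dg\sH_G)\odot\sR^T+(\sH_G^T-\dg\sH_G)\odot\sR^T .
\]
The first term is $\dg(\sH_G\odot\sR)$, the kernel of a state. Applying Lemma~\ref{lem:array} to the second term yields
\[
\|\rho_k^\Gamma\|_1\le1+2r_G\cdot\frac{9m}{r_Sr_L}=1+\frac{144}m=1+\frac{72}{k^3}.
\]
This proves \eqref{eq:bob}.

\subsection{Bound on the quantum capacity of the complement}\label{sec:eve}

We construct an operator $Y$ of small trace norm that cancels the large part of $(\rho_k^c)^\Gamma$. That part will turn out to be $1/m$ times the derivative of a polynomial family of states. After partial transposition the family has effective degree $k$, and Markov's inequality bounds such a derivative by $2k^2$, which is much less than $m$.

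Since Eve does not hold $T$, we have $\rho_k^c=\widehat\sE$ with
\[
\sE=\frac1m\sum_{t=1}^m\sF_G\odot\sH_{S_t}\odot\sH_{L_t}\odot\bigodot_{i\ne t}(\omega_{S_i}\otimes\omega_{L_i}).
\]
Put $g=3/r_G=3\cdot2^km^3$. By Lemma~\ref{lem:array}, $\gamma(\sF_G^T)\le g$ and
\begin{equation}\label{eq:b}
\|(\rho_k^c)^\Gamma\|_1\le4g=12\cdot2^km^3=:b .
\end{equation}

\paragraph{Removing the arrays $S_t$.}
Let $\sE_0$ be obtained from $\sE$ by replacing each $\sH_{S_t}$ with $\sD_{S_t}$. Lemma~\ref{lem:array} gives
\begin{equation}\label{eq:E0}
\gamma\big((\sE-\sE_0)^T\big)\le g\cdot4r_S\cdot2=24m^3 .
\end{equation}
The operator $\sD_{S_t}(z,z')$ equals $\omega_{S_t}$ if $z_i=z_i'$ for all $i\ne t$, and is zero otherwise. We move these equality constraints to the arrays $L_i$. With $\omega_S=\bigotimes_i\omega_{S_i}$, this gives
\begin{equation}\label{eq:E0form}
\sE_0=\sF_G\odot\omega_S\odot\frac1m\sum_{t=1}^m\Big(\sH_{L_t}\odot\bigodot_{i\ne t}\sD_{L_i}\Big).
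\end{equation}

\paragraph{A polynomial family.}
Define kernels $\sJ_\lambda$ and $\sA_j$ by
\[
\sJ_\lambda=\sF_G\odot\omega_S\odot\bigodot_{i=1}^m\big((1-\lambda)\sD_{L_i}+\lambda\sH_{L_i}\big)=\sum_{j=0}^m\lambda^j\sA_j .
\]
For $0\le\lambda\le1$ we have $\gamma(\sJ_\lambda)\le1$. Comparing with \eqref{eq:E0form} shows that
\begin{equation}\label{eq:linear}
\sE_0=\sA_0+\frac1m\sA_1 .
\end{equation}
The kernel $\sA_0=\sJ_0$ vanishes unless $z=z'$, so $\gamma(\sA_0^T)=\gamma(\sA_0)\le1$. In general, $\sA_j$ is a sum of $\binom mj$ products, each containing $j$ factors $\sH_{L_i}-\sD_{L_i}$. By Lemma~\ref{lem:array} and $4mr_L=\frac12$,
\begin{equation}\label{eq:tail}
\gamma(\sA_j^T)\le g\binom mj(4r_L)^j\le g\,2^{-j}.
\end{equation}

\paragraph{Extracting the linear term.}
Markov's inequality~\cite{BE} states that every real polynomial $p$ of degree at most $k$ satisfies
\[
|p'(0)|\le2k^2\max_{0\le\lambda\le1}|p(\lambda)| .
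\]
By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\mu$ on $[0,1]$, of total variation at most $2k^2$, with $\int p\,d\mu=p'(0)$ for all such $p$. Its moments $\mu_j=\int\lambda^jd\mu$ satisfy $\mu_1=1$ and $\mu_j=0$ for the other $j\le k$. All of them satisfy $|\mu_j|\le2k^2$. Set
\[
\sY=\frac1m\int\sJ_\lambda\,d\mu(\lambda)=\frac1m\sA_1+\frac1m\sum_{j>k}\mu_j\sA_j,\qquad Y=\widehat\sY .
\]
The integral representation gives
\begin{equation}\label{eq:delta}
\|Y\|_1\le2k^2/m=1/k=:\delta .
\end{equation}
By \eqref{eq:linear},
\[
\sE-\sY=\sA_0+(\sE-\sE_0)-\frac1m\sum_{j>k}\mu_j\sA_j .
\]
Combining \eqref{eq:E0} and \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:a}
\|(\rho_k^c-Y)^\Gamma\|_1\le1+24m^3+\frac1k\,g\,2^{-k}\le27m^3=:a .
\end{equation}

We apply Lemma~\ref{lem:smooth} with \eqref{eq:b}, \eqref{eq:delta} and \eqref{eq:a}. Substituting $m=2k^3$ gives, for $k\ge4$,
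\[
\EN(\rho_k^c)\le\log(216k^9)+2+\frac2k\log(192k^{10})+1\le9\log k+30 .
\]
This is \eqref{eq:eve}, and the proof of Theorem~\ref{thm:family} is complete.\qed

\subsection{A self-complementary channel}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a finite-dimensional channel $\cS$ with $\cS^c=\cS$ whose Choi state $\sigma=\sigma^c$ satisfies
\[
Q_\tw(\cS)\le Q_\ppt(\cS)\le D_\ppt(\sigma)\le\epsilon,\qquad
P_\tw(\cS)\ge K_\tw(\sigma)\ge1/\epsilon .
\]
The key rate is achieved with two public messages.
\end{theorem}
\begin{proof}
Let $k\ge4$ and $p=1/\sqrt k$. Let $V\colon A\to BE$ be the isometry \eqref{eq:V}, and let $V'\colon A\to EB$ be the same isometry with its outputs exchanged. Give both the receiver and the environment the space $\mathcal H_B\oplus\mathcal H_E\oplus\mathcal H_A$, and define $\cS$ by the isometry
\[
\ket z\longmapsto\sqrt p\,V\ket z+\sqrt p\,V'\ket z+\sqrt{1-2p}\,\ket z\ket z .
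\]
It is invariant under exchange of the outputs, so $\cS^c=\cS$.

The three terms lie in orthogonal subspaces on each side. Hence $\cS$ is the direct sum of $\cN_k$, $\cN_k^c$ and the completely dephasing channel, with weights $p$, $p$ and $1-2p$. Each of these is covariant, and therefore so is $\cS$. The Choi state of the dephasing channel has $E_N=0$. By \eqref{eq:tele}, Lemma~\ref{lem:basic} and Theorem~\ref{thm:family},
\[
Q_\ppt(\cS)\le D_\ppt(\sigma)\le p\,\EN(\rho_k)+p\,\EN(\rho_k^c)\le\frac{9\log k+32}{\sqrt k}.
\]
To obtain key, Bob includes in his message which summand he received. The parties keep the uses in which $\cN_k$ acted, so $K_\tw(\sigma)\ge(k-3)/\sqrt k$. Taking $k$ large proves the claim.
\end{proof}

\section{Comparison to negativity bounds}\label{sec:neg}

Section~\ref{sec:eve} exploits a large gap between $\EN$ and $E_N$. We now show, by a different construction, that \eqref{eq:twoway} remains false with $E_N$ on its right-hand side.

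\begin{theorem}\label{thm:neg}
For all integers $d\ge2$ and $s\ge1$ there is a finite-dimensional state $\rho$ with
\[
K_\tw(\rho)\ge4\log d,\qquad E_N(\rho)\le3\log d+\tfrac32\log s+2,\qquad E_N(\rho^c)\le\log(1+3/s).
\]
The key is obtained exactly from one copy, using two public messages.
\end{theorem}
\begin{proof}
\emph{Construction.} Put $\kappa=d^4$, $n=s^2d^2$ and $\ell=sd^5$, and take a set of $\kappa(n-1+\ell d)$ labels. We arrange labels into objects of three kinds.
\begin{itemize}
\item A \emph{column} is a tuple $(c_1,\dots,c_\kappa)$ of labels.
\item A \emph{body} is a tuple $(U_1,\dots,U_\kappa)$ of sets of $d-1$ labels.
\item A \emph{cell} consists of a tuple of \emph{rows} $(R_1,\dots,R_\kappa)$, each a set of $d$ labels, an index $x$ called the \emph{mark}, and a chosen label $c_y\in R_y$ for every $y\ne x$.
\end{itemize}
\emph{Merging} a body and a column at the entry $a=c_x$ produces the cell with rows $R_y=U_y\cup\{c_y\}$, mark $x$, and chosen labels $c_y$ for $y\ne x$. The cell does not record which element of $R_x$ was $a$. The inverse operation, \emph{opening} a cell at $a$, is defined for every $a$ in its marked row.

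Let $\mathcal E$ be the set of arrangements of the labels into one body, $n$ columns and $\ell-1$ cells. Let $\mathcal B$ be the set of arrangements into $n-1$ columns and $\ell$ cells. Each label is used exactly once, and the collections of columns and of cells are unordered. Let $\Omega$ consist of the triples $(a,b,e)$ in which $a$ is an entry of a column of $e\in\mathcal E$, and $b\in\mathcal B$ results from merging that column with the body at $a$. Any two members of a triple determine the third, and
\[
|\Omega|=n\kappa\,|\mathcal E|=\ell d\,|\mathcal B| .
\]
Let $\rho$ and $\rho^c$ be the $AB$ and $AE$ marginals of $|\Omega|^{-1/2}\sum_{(a,b,e)\in\Omega}\ket{a,b,e}$.

\emph{The key.} Alice and Bob measure $a$ and $b$. Bob announces the tuple of rows of each of his cells, withholding the marks and chosen labels. Alice announces which tuple contains $a$. The key is the index $x$ of the row containing $a$, which Bob knows as the mark of that cell. Given Eve's value $e$, the label $a$ is uniform over the $n\kappa$ column entries. The transcript is determined by $e$ and the column of $a$. Thus $x$ is uniform given $e$ and the transcript, and $K_\tw(\rho)\ge\log\kappa$.

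\emph{The state $\rho$.} We have
\[
|\Omega|\,\rho^\Gamma=\sum_{(a,b,e),\,(a',b',e)\in\Omega}\kb{a',b}{a,b'} ,
\]
and distinct terms occupy distinct matrix entries. We use the fact that a zero-one matrix of rank at most $u$, with at most $v$ ones, has trace norm at most $\sqrt{uv}$. There are three kinds of terms.
\begin{enumerate}
\item The terms with $a=a'$ contribute trace norm $|\Omega|$.
\item Suppose that $a$ and $a'$ are entries $x\ne x'$ of the same column. Fix $x$, $x'$, the rows of the new cell, the other entries of this column, and all other columns and cells. Then $(a,a')$ ranges over $R_x\times R_{x'}$, with $b$ depending only on $a'$ and $b'$ only on $a$. These $d^2$ terms sum to a rank-one matrix of trace norm $d$. There are $(\kappa-1)|\Omega|$ terms of this kind, so they contribute at most $|\Omega|\kappa/d$.
\item Suppose that $a$ and $a'$ lie in different columns. Then $a'$ lies in a column of $b$, so at most $n\kappa|\mathcal B|$ vectors $\ket{a',b}$ occur. There are at most $n\kappa|\Omega|$ terms. They contribute at most $n\kappa\sqrt{|\mathcal B||\Omega|}=|\Omega|\,n\kappa/\sqrt{\ell d}$.
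\end{enumerate}
Altogether $\|\rho^\Gamma\|_1\le1+d^3+s^{3/2}d^3\le4s^{3/2}d^3$.

\emph{The complement.} Similarly,
\[
|\Omega|\,(\rho^c)^\Gamma=\sum_{(a,b,e),\,(a',b,e')\in\Omega}\kb{a',e}{a,e'} .
\]
Again there are three kinds of terms.
\begin{enumerate}
\item The terms with $a=a'$ contribute $|\Omega|$.
\item Suppose that $a\ne a'$ lie in the same cell of $b$. Then $a'$ lies in the body of $e$, so at most $\kappa d|\mathcal E|$ vectors $\ket{a',e}$ occur. There are at most $d|\Omega|$ terms. They contribute at most $d\sqrt{\kappa|\mathcal E||\Omega|}=|\Omega|\,d/\sqrt n$.
\item Suppose that $a$ and $a'$ lie in different cells. Then $a'$ lies in the marked row of a cell of $e$, and there are $(\ell-1)d|\mathcal E|$ such pairs $(a',e)$. Opening this cell at $a'$ gives an arrangement $\eta$ with $n+1$ columns, $\ell-2$ cells and an ordered pair of bodies, the body of $e$ coming first. This identifies the pairs $(a',e)$ bijectively with the pairs $(a',\eta)$ in which $a'$ is a column entry of $\eta$.

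Let $\bar\eta$ be $\eta$ with its bodies exchanged. The terms of this kind are exactly $\kb{a',\eta}{a,\bar\eta}$, with $a$ and $a'$ in different columns of $\eta$. For fixed $\eta$ they form an all-ones matrix of size $(n+1)\kappa$ minus $n+1$ all-ones blocks of size $\kappa$. Its trace norm is at most twice its size. Summing over $\eta$ gives at most $2\ell d|\mathcal E|=2|\Omega|\,\ell d/(n\kappa)$.
\end{enumerate}
Therefore $\|(\rho^c)^\Gamma\|_1\le1+1/s+2/s$.
\end{proof}

Taking $s=\lceil\log d\rceil$ and $k=4\log d$ gives the statement in the overview.

\section{Outlook and open problems}\label{sec:outlook}

With forward communication, Alice's secret key is limited by the entanglement she can distill with the receiver and with the environment. We have shown that one short message from the receiver removes this limitation, even for degradable channels. Three questions are not settled by our examples.

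First, Watanabe's hypothesis is exact. Does $Q_\tw(\cN^c)=0$ imply $P_\tw(\cN)=Q_\tw(\cN)$? Theorem~\ref{thm:main} only shows that such a statement could not be stable uniformly in the dimension.

Second, is there a universal constant $C$ with $K_\tw(\rho)\le C\,(E_N(\rho)+E_N(\rho^c))$? This would be an easily computed bound on two-way key. Theorem~\ref{thm:neg} forces $C\ge4/3$.

Finally, a state has a third marginal, $\rho_{BE}$, which we have not controlled. We do not know whether $K_\tw(\rho_{AB})$ can be large when all three marginals have little distillable entanglement.

\end{document}
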